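# Reading Edges and Attributes Apart: Tight Limits of Separable Private Mechanisms for Attributed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private synthesis of an attributed graph should preserve how attributes relate to edges. PrivAGS (Ye et al., SIGMOD) attempts this with a pipeline in which each stage reads either the raw edges or the raw attributes and publishes a private result. We call such mechanisms *separable* and bound their accuracy for any number of stages.

Consider counting the edges of low composite cohesiveness, the quantity that drives edge generation in PrivAGS, on $n$-node graphs of logarithmic degree with at least $n$ binary attributes. Under Rényi differential privacy with any fixed order $\alpha>1$ and fixed budget, the optimal separable error is $\tilde\Theta(n^{1-1/(2\alpha)})$. One joint measurement has error $O(\log n)$. Under pure privacy, $\ln^2 n$ attributes already force separable error $n^{1-o(1)}$.

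Next, consider counting the $r$-cliques whose nodes all carry one binary attribute, on bounded-degree graphs. Under $\rho$-concentrated privacy with small $\rho$, the optimal separable error is $\Theta(\min\{n,\sqrt n\,\rho^{-r/2}\})$, against $O(\rho^{-1/2})$ jointly. For these counts, no amount of interaction improves on randomized response by more than a constant factor.

**Additional Key Words and Phrases:** Rényi differential privacy, attributed graph, homophily, two-party lower bound

## 1 Introduction

An attributed graph records who is connected to whom and what each node is like. Much of its value lies in the interaction between the two: whether friends resemble each other, and whether triangles form among similar people. A private substitute for the graph should keep this information while hiding each edge and each attribute value.

**Existing Solutions.** AGM [2] measures attribute–edge correlations directly on a degree-truncated graph. PrivAGS [1] takes another route, described in Section 4 of that paper. It detects communities from the edges, synthesizes attributes within the published communities, and then returns to the edges to extract noisy degrees. Its cohesiveness distribution is computed from these published objects. No stage sees raw edges and raw attributes together.

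This design makes privacy accounting simple. We ask how far it can be improved if its stages are replaced by arbitrary ones, in any number and with unlimited computation. There are three challenges.

**Challenge I: How to bound an unlimited number of stages?** Each stage may aggregate over the whole graph and adapt to everything published so far. We use an information inequality that reduces the entire interaction to its effect on one small block of the input.

**Challenge II: What does a single Rényi order permit?** Rényi privacy tolerates rare large disclosures, so the pointwise arguments used for pure privacy fail. These disclosures turn out to be useful: a three-stage mechanism exploits them to reach error $\tilde O(n^{1-1/(2\alpha)})$. An interpolation inequality shows that this exponent is the best possible when there are at least $n$ attributes.

**Challenge III: Must every node of a pattern be paid for?** Randomized response loses a factor $\rho^{-1/2}$ for each node of an edge or triangle. Interaction removes this loss when edges are public. We show that it cannot when edges are private too.

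Our contributions are as follows.

- We determine the separable error for cohesiveness counts up to logarithmic factors, for every fixed Rényi order and budget, when the number $d$ of attributes is at least $n$. We also give lower bounds for smaller $d$ (Theorem 1 and Corollary 1).
- We determine the separable error for attributed edge, triangle and clique counts up to constant factors, under concentrated and pure privacy with small budgets (Theorem 2).

A synthetic graph yields an estimate of each count by post-processing, so the lower bounds apply to separable synthesis. The matching mechanisms output the count itself.

## 2 Related Work

### 2.1 Attributed Graph Publishing

AGM [2], its community-preserving extension [3] and PrivAGS [1] generate whole graphs and evaluate their utility experimentally. Rutter, Liu and Rahimian [4] estimate connectedness indices by applying randomized response to node labels and then running an edge-private mechanism. Their method is also separable.

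Ghazi et al. [5] study the protection of single attribute values in tables. Eden et al. [6] prove lower bounds for triangle counting in the local model. In our setting, by contrast, one stage may read the entire edge set.

### 2.2 Two-Party Lower Bounds

A separable mechanism is a two-party protocol between an edge holder and an attribute holder. The closest earlier work is by McGregor et al. [7]. They prove a $\tilde\Omega(\sqrt n)$ error bound for two-party Hamming distance and inner product, later strengthened by Haitner et al. [8]. They also prove a linear bound under pure privacy for a specially constructed function. To our knowledge, neither an optimal exponent depending on the Rényi order nor the rate $\sqrt n\,\rho^{-r/2}$ for interactive protocols was known.

We borrow two ideas.

- The information inequality behind Lemma 1 and its tensorization are due to Liu, Cuff and Verdú [9] and Hadar et al. [10]. We reprove the form we need.
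- The instance in Section 6 adapts Boolean hidden matching and hypermatching [11, 12]. Those problems are hard for one-way communication but easy with interaction, so their bounds do not give Theorem 2.

## 3 Preliminaries

### 3.1 Differential Privacy for Attributed Graphs

An attributed graph $G=(V,E,A)$ has a public set $V$ of $n$ nodes, an edge set $E$, and a row $A_v\in\{0,1\}^d$ for each node. Following the dimension-attribute-and-edge (DAE) notion of [1], we call two graphs *neighbors* if they differ in at most one edge and at most one entry of $A$.

Write $D_\alpha(P\|R)=\frac1{\alpha-1}\ln\sum_wP(w)^\alpha R(w)^{1-\alpha}$. We use sums throughout; continuous outputs are handled identically with densities.

**Definition 1.** A mechanism is *$(\alpha,\varepsilon)$-RDP* if its output laws on any two neighbors satisfy $D_\alpha\le\varepsilon$. It is *$\rho$-zCDP* if it is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$. It is *$\varepsilon$-DP* if its output probabilities on neighbors have ratio at most $e^\varepsilon$.

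We use the following standard facts [13, 14].

- RDP budgets add under adaptive composition.
- $\varepsilon$-DP implies $(\alpha,\varepsilon)$-RDP and $(\varepsilon^2/2)$-zCDP. The Gaussian mechanism satisfies zCDP.
- For inputs $j$ neighbor steps apart, $\varepsilon$-DP gives $j\varepsilon$-DP and $\rho$-zCDP gives $j^2\rho$-zCDP.
- A bound on $D_\alpha$ is preserved by post-processing and by mixing pairs of laws with common weights.

### 3.2 Separable Mechanisms

**Definition 2.** A *separable* mechanism runs finitely many stages. Each stage reads the earlier outputs and exactly one of $E$ and $A$, and publishes an output. The final result is a function of the transcript $\Pi$ of all outputs. Privacy is required of $\Pi$, on all graphs.

The last requirement holds whenever privacy is proved by composing the stages. Our bounds therefore cover PrivAGS provided its stages meet their stated guarantees, which we take as a hypothesis.

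Grouping the stages by the input they read gives the *product form*
$$\Pr[\Pi=t\mid A,E]=g_t(A)\,h_t(E).\tag{1}$$
This is the only structural property our lower bounds use.

### 3.3 Statistics and Error

For binary attributes, the composite cohesiveness of [1] is
$$f(u,v)=1-\frac{\|A_u-A_v\|_1}{d}+S(u,v),\qquad S(u,v)=\frac{|N(u)\cap N(v)|}{|N(u)\cup N(v)|},$$
where $N(u)$ is the set of nodes adjacent to $u$. We study two counts.

- $C_\theta(G)$ is the number of edges with $f(u,v)\le\theta$. This is one cumulative value of the cohesiveness histogram.
- For $d=1$, $H_r(G)$ is the number of $r$-cliques whose nodes all have attribute 1.

The *error* of an estimate $\hat F$ of $F$ is the maximum of $\mathbb E|\hat F-F(G)|$ over graphs of maximum degree at most $\Delta$.

Our mechanisms use the projection of Blocki et al. [15]. Order all node pairs, and keep an edge if it is among the first $\Delta$ edges at both endpoints. Graphs of degree at most $\Delta$ are unchanged. Changing one input edge changes at most three projected edges: itself and one at each endpoint.

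## 4 Overview

### 4.1 Main Results

**Theorem 1.** *Fix $\alpha>1$ and $\varepsilon>0$, and let $\ln n\le\Delta\le(\ln n)^{O(1)}$.*

*(a) If $\min\{n,d\}$ is sufficiently large in terms of $\alpha$ and $\varepsilon$, every separable $(\alpha,\varepsilon)$-RDP mechanism for $C_{1/2}$ has error at least*
$$10^{-3}\sqrt n\,\big(e^{-\varepsilon}\min\{n,d\}\big)^{\frac{\alpha-1}{2\alpha}}.$$

*(b) For all $d$ and $\theta$, a three-stage separable $(\alpha,\varepsilon)$-RDP mechanism for $C_\theta$ has error $\tilde O(n^{1-1/(2\alpha)})$. This matches (a) up to logarithmic factors when $d\ge n$.*

*(c) A non-separable $\varepsilon$-DP mechanism for $C_\theta$ has error $O(\Delta/\varepsilon)$.*

For the orders $\alpha=2,\dots,6$ used in [1], the exponent runs from $3/4$ to $11/12$. Under stronger privacy, fewer attributes suffice.

**Corollary 1.** *Let $\Delta\ge\ln n$ and fix $\varepsilon,\rho,\eta>0$. Every separable mechanism for $C_{1/2}$ has error*

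- *$\Omega(n)$ under $\varepsilon$-DP, if $d\ge n$;*
- *at least $n^{1-o(1)}$ under $\varepsilon$-DP, if $d\ge\ln^2n$;*
- *at least $n^{1-o(1)}$ under $\rho$-zCDP, if $d\ge n^\eta$.*

**Theorem 2.** *Fix $r\ge2$ and $\Delta\ge r-1$. There are $\rho_0>0$ and $n_0$ such that, for $\rho\le\rho_0$ and $n\ge n_0$, the optimal error of separable $\rho$-zCDP mechanisms for $H_r$ is*
$$\Theta\big(\min\{n,\ \sqrt n\,\rho^{-r/2}\}\big).$$
*The same holds for $\varepsilon$-DP with $\rho=\varepsilon^2/2$. Without separability, error $O(\rho^{-1/2})$ is achievable.*

Thus estimating attributed triangles to within a small constant times $n$ requires $n=\Omega(\varepsilon^{-6})$ separably, while $n$ of order $1/\varepsilon$ suffices jointly.

### 4.2 Reduction to One Block

Both hard instances consist of $N$ blocks. Block $i$ has an attribute input $X_i\in\mathcal X$ and an edge input $Y_i\in\mathcal Y$, where both sets are finite. The table $A$ is a function of $X=(X_i)$, and $E$ is a function of $Y=(Y_i)$. Expectations and norms over $\mathcal X$ and $\mathcal Y$ use the uniform probability measure.

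Let $K\ge0$ satisfy $\mathbb E_xK(x,y)=1$ for all $y$ and $\mathbb E_yK(x,y)=1$ for all $x$. We compare two laws.

- Under the *null law* $Q$, all inputs are independent and uniform.
- Under the *planted law* $P$, the blocks are independent and each has density $K$.

Each side's input has the same distribution under both laws.

Consider a channel $W$ on one block with product form $\Pr[w\mid x,y]=g_w(x)h_w(y)$. Let $Q(w)$ be its output law on uniform independent inputs. Normalizing the two factors gives
$$\Pr[w\mid x,y]=Q(w)\,\varphi_w(x)\,\psi_w(y),\qquad \mathbb E_x\varphi_w=\mathbb E_y\psi_w=1 .$$
Define
$$\mathrm{Leak}(W)=\mathbb E_{w\sim Q}\Big[\mathbb E_x\,\varphi_w\cdot\big(\mathbb E_y\,\psi_w(K-1)\big)^2+\mathbb E_y\,\psi_w\cdot\big(\mathbb E_x\,\varphi_w(K-1)\big)^2\Big].\tag{2}$$

Given a separable mechanism, let $W_i$ be the following channel on block $i$. Draw the other blocks from $P$, run the mechanism, and output $(\Pi,X_{<i},Y_{>i})$.

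The channel $W_i$ inherits privacy. If two contents of block $i$ give transcripts within $D_\alpha\le\varepsilon'$ for every setting of the other blocks, the same bound holds for $W_i$.

**Lemma 1.** *Each $W_i$ has product form, and $\mathrm{KL}(P_\Pi\|Q_\Pi)\le\sum_{i=1}^N\mathrm{Leak}(W_i)$.*

*Proof.* Given $X_{<i}$ and $Y_{>i}$, the variables $X_{>i}$ and $Y_{<i}$ are independent of each other and of block $i$. Averaging (1) over them therefore preserves the product form.

For any product-form channel $W$, the two inputs are conditionally independent given $W$ under $Q$. That is, $Q_{XYW}=Q_{XW}Q_{YW}/Q_W$. Also $\mathrm{KL}(P_{XYW}\|Q_{XYW})=I(X;Y)$, where mutual information is taken under $P$. Expanding the logarithm gives
$$I(X;Y)-I(X;Y\mid W)=\mathrm{KL}(P_{XW}\|Q_{XW})+\mathrm{KL}(P_{YW}\|Q_{YW})-\mathrm{KL}(P_W\|Q_W).\tag{3}$$

Apply (3) to the whole input with $W=\Pi$. By data processing, the right side is at least $\mathrm{KL}(P_\Pi\|Q_\Pi)$. The chain rule gives
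$$I(X;Y\mid\Pi)=\sum_iI(X_i;Y\mid\Pi,X_{<i})\ge\sum_iI(X_i;Y_i\mid W_i).$$
Since $I(X;Y)=\sum_iI(X_i;Y_i)$, we obtain
$$\mathrm{KL}(P_\Pi\|Q_\Pi)\le\sum_i\big[I(X_i;Y_i)-I(X_i;Y_i\mid W_i)\big].$$

Now apply (3) to one block and the channel $W_i$. Drop the negative term and use $\mathrm{KL}\le\chi^2$. The two likelihood ratios are $\mathbb E_y\psi_wK$ and $\mathbb E_x\varphi_wK$, so the two $\chi^2$-divergences sum to (2). ∎

**Lemma 2.** *Suppose $\mathrm{KL}(P_\Pi\|Q_\Pi)\le1$ and the means of $F(G)$ under $P$ and $Q$ differ by $\delta>0$. Suppose that under each law $\mathrm{Var}\,F\le\delta^2/1600$, and the degree is at most $\Delta$ with probability at least $0.99$. Then the mechanism has error at least $\delta/40$ for $F$.*

*Proof.* Suppose not. By Markov's and Chebyshev's inequalities, under each law $\hat F$ is at distance less than $\delta/2$ from the mean of $F$, except with probability $0.01+0.1+0.01$. The two transcript laws then have total variation distance at least $0.76$. Pinsker's inequality bounds this distance by $\sqrt{1/2}<0.76$. ∎

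## 5 Cohesiveness

### 5.1 Lower Bound

We prove a statement with two parameters, $k$ and $L$. Theorem 1(a) is the case $k=1$. Larger $k$ uses fewer attributes at the cost of group privacy.

**Proposition 1.** *Let $k$ be odd and $L=2^\ell$, with $4kL\le d$ and $2(2L)^k\le n$. Let $\Delta\ge\ln n$. Suppose a separable mechanism satisfies $D_\alpha\le\varepsilon'$ on graphs that differ in one edge and $k$ entries of one row of $A$. Put*
$$\Gamma=(L^ke^{-\varepsilon'})^{1-1/\alpha}.$$
*If $\Gamma\ge6400k$, the error for $C_{1/2}$ is at least $\sqrt{n\Gamma/k}\,/320$.*

*Proof.* **The instance.** Let $U=\mathbb F_2^{\ell+1}$, with coordinates $0,\dots,\ell$, and define
$$z(\sigma,\tau)=(-1)^{\sigma_0+\tau_0+\sum_{j\ge1}\sigma_j\tau_j}.$$
Take $\mathcal X=\mathcal Y=U^k$, $Z(x,y)=\prod_{j=1}^kz(x^j,y^j)$, and $K=1+\gamma Z$. Every row and column of $Z$ has mean zero, as required.

Let $M=(2L)^k$. Form $\lfloor n/(2M)\rfloor$ groups, each with $M$ *anchors* and $M$ *probes*. Leftover nodes are isolated and have zero rows. Each probe is one block, so $N\ge n/4$.

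Index $2kL\le d/2$ of the attributes by $[k]\times U$.

- The anchors of a group are indexed by $y\in U^k$ and have fixed rows. Anchor $y$ has a 1 at $(j,\sigma)$ exactly when $z(\sigma,y^j)=-1$. Its other entries are set so that its row has weight $\lfloor d/2\rfloor$.
- A probe with inputs $(x,y)$ has ones exactly at $(1,x^1),\dots,(k,x^k)$. Its only edge goes to anchor $y$ of its group.

Under either law an anchor has degree $\mathrm{Bin}(M,1/M)$. Some degree therefore exceeds $\Delta$ with probability at most $n/(\Delta+1)!$. This is below $0.01$, because the hypotheses force $\Delta\ge10$ and $n\le e^\Delta$.

**The statistic.** The graph is bipartite, so $S=0$ on every edge. Write $z_j=z(x^j,y^j)$. The rows of a probe and its anchor are at distance $\lfloor d/2\rfloor+\sum_jz_j$. Their edge is counted by $C_{1/2}$ exactly when $\mathrm{Maj}(z_1,\dots,z_k)=1$.

Under $Q$ the $z_j$ are independent uniform signs. Under $P$ they have density $1+\gamma\prod_jz_j$. When we average $\mathrm{Maj}\cdot\prod_jz_j$ over $z_k$, only ties among the other signs contribute. Hence
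$$\Big|\mathbb E_Q\Big[\mathrm{Maj}\cdot\prod_jz_j\Big]\Big|=\binom{k-1}{(k-1)/2}2^{1-k}\ge\frac1{\sqrt{2k}}.$$
The means of $C_{1/2}$ thus differ by $\delta\ge\gamma N/\sqrt{8k}$, and both variances are at most $N/4$.

**The leak of one block.** Let $\beta=\alpha/(\alpha-1)$ and $(\mathcal Z\psi)(x)=\mathbb E_yZ(x,y)\psi(y)$. Clearly $\|\mathcal Z\|_{1\to\infty}\le1$.

The matrix $z$ is the tensor product of $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ and an $L\times L$ Hadamard matrix. Its spectral norm is $2\sqrt L$, so $\|\mathcal Z\|_{2\to2}=L^{-k/2}$.

Define $p$ by $1/p=1-1/(2\beta)=(1+1/\alpha)/2$. The Riesz–Thorin theorem gives $\|\mathcal Z\|_{p\to2\beta}\le L^{-k/(2\beta)}$. Log-convexity of norms gives $\|\psi_w\|_p^2\le\|\psi_w\|_1\|\psi_w\|_\alpha=\|\psi_w\|_\alpha$. By Hölder's inequality,
$$\mathbb E_x\,\varphi_w(\mathcal Z\psi_w)^2\le\|\varphi_w\|_\alpha\|\mathcal Z\psi_w\|_{2\beta}^2\le L^{-k/\beta}\|\varphi_w\|_\alpha\|\psi_w\|_\alpha .$$
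The other term of (2) is symmetric. Therefore
$$\mathrm{Leak}(W_i)\le2\gamma^2L^{-k/\beta}\sum_w\big(\mathbb E_{x,y}\Pr[w\mid x,y]^\alpha\big)^{1/\alpha}.\tag{4}$$

The sum in (4) is the one that defines Sibson's information [16], and privacy bounds it directly. Let $R$ be the law of $W_i$ when probe $i$ has no edge and a zero row. That content differs from every $(x,y)$ in one edge and $k$ attribute entries. By Jensen's inequality, the sum equals
$$\mathbb E_{w\sim R}\Big(\mathbb E_{x,y}\frac{\Pr[w\mid x,y]^\alpha}{R(w)^\alpha}\Big)^{1/\alpha}\le\big(e^{(\alpha-1)\varepsilon'}\big)^{1/\alpha}=e^{\varepsilon'/\beta}.$$
Hence $\mathrm{Leak}(W_i)\le2\gamma^2/\Gamma$.

**Conclusion.** Choose $\gamma^2=\Gamma/(2N)$. This is at most 1 because $\Gamma\le L^k\le N$. Lemma 1 gives $\mathrm{KL}(P_\Pi\|Q_\Pi)\le1$. Moreover,
$$\delta^2\ge\frac{N\Gamma}{16k}\ge400N,$$
which is at least 1600 times either variance. Lemma 2 now gives error at least $\delta/40\ge\sqrt{n\Gamma/k}/320$. ∎

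*Proof of Theorem 1(a).* Take $k=1$ and $\varepsilon'=\varepsilon$. Let $L$ be the largest power of two with $4L\le\min\{n,d\}$. Then $L>\min\{n,d\}/8$, and $320\sqrt8<10^3$. ∎

This case uses privacy only for pairs differing in exactly one edge and exactly one attribute entry, which is the literal neighbor relation of [1]. The number of edges is a fixed $N\le n$, so for $d\ge n$ the normalized cohesiveness distribution has error $\Omega(n^{-1/(2\alpha)})$.

*Proof of Corollary 1.* Under $\varepsilon$-DP, take $\varepsilon'=k\varepsilon$ and let $\alpha\to\infty$. The first claim is the case $k=1$.

For the second, choose a power of two $L\in(\frac12\ln n,\ln n]$ and the largest odd $k$ with $2(2L)^k\le n$. Then $k=O(\ln n/\ln\ln n)$. For large $n$ we have $4kL\le\ln^2n$, and $L^ke^{-k\varepsilon}=n^{1-o(1)}$.

Under $\rho$-zCDP, fix an odd $k>1/\eta$ and take the largest power of two $L$ with $2(2L)^k\le n$. Then $L^k=\Omega(n)$, and $4kL\le n^\eta$ for large $n$. Taking $\alpha=\sqrt{\ln n}$ and $\varepsilon'=\alpha k^2\rho$ gives $\Gamma=n^{1-o(1)}$. ∎

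### 5.2 A Matching Mechanism

Algorithm 1 reads edges, then attributes, then edges, in the same order as PrivAGS. The first stage publishes one candidate partner per node, almost always a false one. The second stage reports privately on every candidate pair. The third stage knows which pairs are real and keeps only their reports.

Let $\mathcal S=\{i/j:0\le i\le j,\ 1\le j\le2\Delta\}$. This set has $O(\Delta^2)$ elements and contains every value of $S$ on an edge of the projected graph. Set
$$q=\Big(\frac{(\alpha-1)\varepsilon}{36\,\Delta\,n^{\alpha-1}}\Big)^{1/\alpha}.$$
We may assume $n$ is large, so that $q\ge1/n$ and $q\Delta\le\min\{1/2,\varepsilon/72\}$.

**Algorithm 1: Counting with hidden true pairs.** Both edge stages use the projected graph.

1. *(Edges.)* Independently for each node $u$, publish a node $v_u$. Each member of $N(u)$ is chosen with probability $q$, and the remaining probability is spread uniformly over $V\setminus N(u)$. Also publish an independent uniform $s_u\in\mathcal S$.
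2. *(Attributes.)* Let $D=1+\max_v|\{u:v_u=v\}|$. For each $u$, compute the bit $c_u=\mathbf 1[\,1-\|A_u-A_{v_u}\|_1/d+s_u\le\theta\,]$. Publish its debiased randomized response $\hat c_u$ with parameter $\varepsilon/(3D)$ [17]. Then $\hat c_u$ has mean $c_u$, and $|\hat c_u|\le B:=1+3D/\varepsilon$.
3. *(Edges.)* Let $I_u=\mathbf 1[v_u\in N(u),\ s_u=S(u,v_u)]$. Publish
$$\hat C=\frac{|\mathcal S|}{2q}\Big(\sum_uI_u\hat c_u+\mathrm{Lap}\big(18(\Delta+1)B/\varepsilon\big)\Big).$$

*Proof of Theorem 1(b).* **Privacy.** One edge change alters the projected neighborhoods of at most six nodes. Every law of $v_u$ gives each node probability at least $(1-q\Delta)/n$, and each node outside $N(u)$ probability at most $1/n$. Any two such laws therefore satisfy
$$D_\alpha\le-\ln(1-q\Delta)+\frac{\ln(1+\Delta q^\alpha n^{\alpha-1})}{\alpha-1}\le\frac\varepsilon{36}+\frac\varepsilon{36}.$$
So Stage 1 costs $\varepsilon/3$.

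One row of $A$ affects at most $D$ of the bits $c_u$, so Stage 2 is $(\varepsilon/3)$-DP.

An edge change affects $I_u$ only if $u$ is one of the six nodes or is adjacent to one. The sum in Stage 3 thus has sensitivity at most $6(\Delta+1)B$, and that stage is $(\varepsilon/3)$-DP. Composition gives $(\alpha,\varepsilon)$-RDP.

**Error.** On a graph of degree at most $\Delta$, each edge is selected from each endpoint with probability $q/|\mathcal S|$. Hence $\sum_uI_uc_u$ has mean $2qC_\theta/|\mathcal S|$. Its terms are independent, so its variance is at most $\mu:=nq\Delta/|\mathcal S|$.

Given Stage 1, the sum $\sum_uI_u(\hat c_u-c_u)$ has mean zero and variance at most $B^2\sum_uI_u$. By Cauchy–Schwarz, its expected magnitude is at most $\sqrt{\mu\,\mathbb EB^2}$.

Each count $|\{u:v_u=v\}|$ is a sum of independent indicators with mean at most 2. Chernoff's bound gives $\mathbb EB^2=O(\log^2n)$. Altogether,
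$$\mathbb E|\hat C-C_\theta|=O\Big(\frac{|\mathcal S|}q\,(\sqrt\mu+\Delta)\log n\Big)=\tilde O\big(\sqrt{n/q}+1/q\big)=\tilde O\big(n^{1-1/(2\alpha)}\big).\qquad∎$$

*Proof of Theorem 1(c).* A neighbor step changes the row or the projected neighborhood of at most seven nodes. Only edges at these nodes can change their contribution to $C_\theta$. The projected count therefore has sensitivity $O(\Delta)$, and we add Laplace noise. ∎

## 6 Attributed Edges, Triangles and Cliques

In this section, $c$ and $C$ denote positive constants depending only on $r$. We write attribute values as $\pm1$, with $+1$ standing for 1.

### 6.1 The Instance

A block has $r$ layers and a size parameter $b$. Its attribute input is $x\in\{\pm1\}^{[r]\times[b]}$. For each $u\in[b]$:

- layer 1 has two nodes, $(1,u,+)$ and $(1,u,-)$, with attributes $x_{1,u}$ and $-x_{1,u}$;
- each layer $j\ge2$ has one node $(j,u)$, with attribute $x_{j,u}$.

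The edge input $y=(s,\pi)$ consists of signs $s\in\{\pm1\}^b$ and permutations $\pi_2,\dots,\pi_r$ of $[b]$. Let $\pi_1$ be the identity. For each $u$, place a clique on $(1,u,s_u),(2,\pi_2(u)),\dots,(r,\pi_r(u))$. The cliques are disjoint, so the maximum degree is $r-1$. Set
$$K(x,y)=\prod_{u\in[b]}\Big(1+\gamma s_u\prod_{j=1}^rx_{j,\pi_j(u)}\Big).$$
Averaging over $s$, or over the first layer of $x$, gives 1. Each clique is counted by $H_r$ independently, with probability $2^{-r}$ under $Q$ and $2^{-r}(1+\gamma)$ under $P$.

We will take $b$ of order $1/\rho$. Such a block is small enough that the transcript says little about it. It is also large enough that each clique is hidden among $b^{r-1}$ candidates.

### 6.2 Posterior Moments

**Lemma 3.** *There is an absolute $c_0>0$ with the following property. Let $\xi=(\xi_1,\dots,\xi_m)$ have independent coordinates. Let a channel $\xi\mapsto w$ be $\rho'$-zCDP for changes of one coordinate, where $m\rho'\le c_0$. Let $Q$ be its output law and $\psi_w(\xi)=\Pr[w\mid\xi]/Q(w)$. Then $\mathbb E\psi_w(\xi)^4\le2$ when $w\sim Q$ is drawn independently of $\xi$.*

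*Proof.* Let $\mathbb E'$ denote expectation under the joint law of input and output, so that $\mathbb E\psi^4=\mathbb E'\psi^3$. Write $\psi=\prod_iR_i$, where $R_i=\Pr[w\mid\xi_{\le i}]/\Pr[w\mid\xi_{<i}]$. Put
$$V_i=\mathbb E'[R_i^6\mid w,\xi_{<i}]=\mathbb E_{\xi_i}R_i^7 .$$
Successive conditioning gives $\mathbb E'\prod_i(R_i^6/V_i)=1$. By Cauchy–Schwarz and then Hölder,
$$\mathbb E'\psi^3\le\Big(\mathbb E'\prod_iV_i\Big)^{1/2}\le\max_i(\mathbb E'V_i^m)^{1/2}.$$

Since $\mathbb E_{\xi_i}R_i=1$, we have $V_i=\mathbb E_{\xi_i}[R_i^7-7(R_i-1)]$. There is an absolute $C_0\ge1$ such that
$$1\le t^7-7(t-1)\le\exp(C_0\ln^2t)\quad\text{for all }t>0.$$
This follows from Taylor's theorem when $|\ln t|\le1$, and is immediate otherwise. With $a=C_0m$, Jensen's inequality gives $V_i^m\le\mathbb E_{\xi_i}\exp(a\ln^2R_i)$.

Fix $\xi_{\le i}$ and draw $w$ from $\Pr[\cdot\mid\xi_{<i}]$. The two laws defining $R_i$ are mixtures over inputs that can be coupled to differ only in coordinate $i$. They therefore satisfy the zCDP bounds in both directions. Hence $\mathbb E_wR_i^\lambda\le\exp((\lambda^2+|\lambda|)\rho')$ for every real $\lambda$; for $0\le\lambda\le1$ this is Jensen's inequality.

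With $g$ a standard Gaussian variable,
$$\mathbb E_w\,e^{a\ln^2R_i}=\mathbb E_g\mathbb E_wR_i^{\sqrt{2a}\,g}\le\mathbb E_g\exp\big(\rho'(2ag^2+\sqrt{2a}\,|g|)\big)\le4$$
once $a\rho'$ is small enough. Thus $\mathbb E'V_i^m\le4$. ∎

Now fix a separable $\rho$-zCDP mechanism and one of its channels $W_i$.

A *transversal* is a tuple $T=(u,v_2,\dots,v_r)\in[b]^r$. Obtain $y^T$ from $y$ by swapping the values $\pi_j(u)$ and $v_j$ in each $\pi_j$. If $y$ is uniform, then $y^T$ is uniform conditioned on $\pi_j(u)=v_j$ for all $j\ge2$. Define
$$\psi_w^*(y)=\max_T\psi_w(y^T)\ge\psi_w(y).$$

**Lemma 4.** *If $b\rho\le c$, then $\mathbb E\varphi_w^4$, $\mathbb E\psi_w^4$ and $\mathbb E(\psi_w^*)^2$ are at most $C$. Here $w\sim Q$, and the argument of each function is uniform and independent of $w$.*

*Proof.* A uniform permutation is a product of transpositions $(1\ \xi_1)\cdots(b\ \xi_b)$, with independent $\xi_t$ uniform on $\{t,\dots,b\}$. Changing one $\xi_t$ multiplies the permutation by at most two transpositions. One transposition changes at most $4r$ edges, and one sign $s_u$ changes at most $2r$ edges. One coordinate of $x$ changes at most two attribute entries.

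So $x$ and $y$ are each generated by $rb$ independent coordinates, and a coordinate change takes at most $4r^2$ neighbor steps. The same bound holds for passing from $y$ to $y^T$. Put $\rho'=16r^4\rho$. Average $W_i$ over the other side's uniform input and apply Lemma 3. This gives the first two bounds.

For the third, let $J=\psi_w^*/\psi_w$, and let $\mathbb E'$ refer to the joint law of $(y,w)$ under the averaged channel. Summing the zCDP bound over the $b^r$ transversals gives $\mathbb E'J^\lambda\le b^re^{\lambda^2\rho'}$ for $\lambda>1$. Taking $\lambda=4+r\ln b$ yields $(\mathbb E'J^4)^{1/4}\le e^{1+\lambda\rho'}\le C$. Finally,
$$\mathbb E(\psi_w^*)^2=\mathbb E\big[\psi_w^{3/2}\cdot\psi_w^{1/2}J^2\big]\le(\mathbb E\psi_w^3)^{1/2}(\mathbb E'J^4)^{1/2}\le C.\qquad∎$$

### 6.3 The Leak of One Block

**Lemma 5.** *If $b\rho\le c$ and $\gamma^2\le3^{-r}/2$, then $\mathrm{Leak}(W_i)\le C\gamma^2b^{1-r}$.*

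*Proof.* We use the $(2,4)$-hypercontractive inequality [18]: every real function $F$ on a Boolean cube satisfies $\|F\|_4^2\le\sum_I3^{|I|}\hat F(I)^2$. Fix $w$ and drop it from the notation.

Let $T$ range over the subsets of $[r]\times[b]$ that have the same number $k=k(T)\ge1$ of elements in each layer. Those with $k=1$ are the transversals. Let $I_T\subseteq[b]$ be the first layer of $T$. Let $\mathcal E_T$ be the event that $\pi_j$ maps $I_T$ onto the $j$-th layer of $T$ for every $j$. Its probability is $p_k=\binom bk^{1-r}$. Writing $s^I$ and $x^T$ for monomials,
$$K-1=\sum_T\gamma^{k(T)}\,\mathbf 1_{\mathcal E_T}(\pi)\,s^{I_T}x^T.\tag{5}$$

**First term of (2).** Let $\hat\psi_\pi(I)=\mathbb E_s\psi(s,\pi)s^I$. By (5), the function $F(x)=\mathbb E_y\psi(K-1)$ has Fourier coefficients
$$\hat F(T)=\gamma^{k}\,\mathbb E_\pi\big[\mathbf 1_{\mathcal E_T}\hat\psi_\pi(I_T)\big].$$
Cauchy–Schwarz gives $\hat F(T)^2\le\gamma^{2k}p_k\,\mathbb E_\pi[\mathbf 1_{\mathcal E_T}\hat\psi_\pi(I_T)^2]$.

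For each $\pi$ and each nonempty $I$, exactly one $T$ with $I_T=I$ satisfies $\mathcal E_T$. Hypercontractivity in $x$ and Parseval's identity in $s$ therefore give
$$\mathbb E_x\varphi F^2\le\|\varphi\|_2\|F\|_4^2\le\|\varphi\|_2\,\|\psi\|_2^2\,\max_k(3^r\gamma^2)^kp_k.$$
We have $(3^r\gamma^2)^k\le3^r\gamma^22^{1-k}$. Also $p_k\le b^{1-r}$ for $k<b$, while $2^{1-b}\le Cb^{1-r}$. So the first term is at most $C\gamma^2b^{1-r}\|\varphi\|_2\|\psi\|_2^2$.

**Second term of (2).** By (5),
$$F'(s,\pi):=\mathbb E_x\varphi(K-1)=\sum_T\gamma^k\mathbf 1_{\mathcal E_T}\hat\varphi(T)s^{I_T}.$$
Let $\bar\psi(\pi)=(\mathbb E_s\psi^2)^{1/2}$. For each fixed $\pi$, apply Cauchy–Schwarz and hypercontractivity in $s$. Averaging over $\pi$ gives
$$\mathbb E_y\psi F'^2\le\sum_T(3\gamma^2)^k\,\hat\varphi(T)^2\;\mathbb E_\pi[\bar\psi\,\mathbf 1_{\mathcal E_T}].$$
We bound the last expectation in three cases.

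- If $k=1$, it is at most $p_1(\mathbb E_y\psi(y^T)^2)^{1/2}\le b^{1-r}\|\psi^*\|_2$.
- If $2\le k\le b-2$, then $\binom bk\ge b^2/4$. It is at most $\sqrt{p_k}\,\|\psi\|_2\le(2/b)^{r-1}\|\psi^*\|_2$.
- If $k\ge b-1$, it is at most $\|\psi^*\|_2$. Here the weight satisfies $(3\gamma^2)^k\le3\gamma^22^{2-b}\le C\gamma^2b^{1-r}$.

By Parseval's identity, the second term is at most $C\gamma^2b^{1-r}\|\varphi\|_2^2\|\psi^*\|_2$.

Average both bounds over $w$. Cauchy–Schwarz and Lemma 4 show that $\mathbb E_w\|\varphi\|_2\|\psi\|_2^2$ and $\mathbb E_w\|\varphi\|_2^2\|\psi^*\|_2$ are at most $C$. ∎

### 6.4 Proof of Theorem 2

**Lower bound.** Let $b=\lfloor\min\{c/\rho,\ n/(r+1)\}\rfloor$, and use $N=\lfloor n/((r+1)b)\rfloor$ blocks. Leftover nodes are isolated. There are $Nb\ge n/(2r+2)$ cliques.

Lemmas 1 and 5 give $\mathrm{KL}(P_\Pi\|Q_\Pi)\le C\gamma^2nb^{-r}$. This is at most 1 for
$$\gamma^2=\min\{3^{-r}/2,\ b^r/(Cn)\}.$$

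The means of $H_r$ differ by $\delta=2^{-r}\gamma Nb$, and both variances are at most $Nb$. Lemma 2 applies once $\gamma^2Nb\ge1600\cdot4^r$. This holds when $n$ and $b$ exceed constants depending on $r$, which is ensured by $n\ge n_0$ and $\rho\le\rho_0$. The error is then at least
$$\delta/40=\Omega\big(\min\{n,\sqrt n\,b^{r/2}\}\big)=\Omega\big(\min\{n,\sqrt n\,\rho^{-r/2}\}\big).$$
The bound covers $\varepsilon$-DP because $\varepsilon$-DP implies $(\varepsilon^2/2)$-zCDP.

**Upper bounds.** It suffices to give $\varepsilon$-DP mechanisms with $\varepsilon=\sqrt{2\rho}$. Constants may now depend on $\Delta$.

First publish a debiased $(\varepsilon/2)$-randomized response $\hat A_v$ of each bit $A_v\in\{0,1\}$, so that $|\hat A_v|=O(1/\varepsilon)$. Then sum $\prod_v\hat A_v$ over the $r$-cliques of the projected graph. This sum has edge sensitivity $O(\varepsilon^{-r})$, so we publish it with Laplace noise of scale $O(\varepsilon^{-r-1})$.

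On graphs of degree at most $\Delta$, the sum is unbiased. It has $O(n)$ terms of size $O(\varepsilon^{-r})$, each independent of all but $O(1)$ others. The error is therefore $O(\sqrt n\,\varepsilon^{-r}+\varepsilon^{-r-1})$. When $n\ge\varepsilon^{-2r}$, the first term dominates. Otherwise we output zero, which has error $O(n)$.

Without separability, add Laplace noise directly to $H_r$ of the projected graph. Its sensitivity is $O(1)$, so the error is $O(1/\varepsilon)$. ∎

## 7 Conclusion

Keeping raw edges and raw attributes in different stages has a polynomial cost that better stages cannot remove. For cohesiveness with at least $n$ attributes, the Rényi order determines the optimal exponent. For attributed cliques under concentrated or pure privacy with small budgets, each node of the clique costs a factor $\rho^{-1/2}$. In both cases one joint measurement on a degree-truncated graph, of the kind AGM uses, avoids the cost for the count in question.

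Our bounds are asymptotic and worst-case, so they do not predict accuracy on the datasets of [1]. Two cases remain open: the exact dependence on $d$ in Theorem 1 when $d\ll n$, and the analogue of Theorem 2 when privacy holds at only one Rényi order.
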